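# A short proof of the finite convergence of Benders' decomposition with lift-and-project cuts for binary first-stage and mixed 0–1 recourse variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Fraticelli (2002) extended Benders' decomposition to problems having binary first-stage variables and bounded, feasible mixed 0–1 subproblems. They solve the subproblems with lift-and-project cuts that remain valid for every first-stage decision, and they prove finite convergence by means of a convex hull representation and the convergence theorem of Balas, Ceria and Cornuéjols. We give a short proof for the same algorithm, under the same assumptions, that uses only elementary linear programming. The main observation is that, by complementary slackness, no two cuts generated for a subproblem can have multipliers with the same support. Termination then follows by counting supports. The separation problems may return arbitrary optimal solutions, basic or not, and the number of cuts for a subproblem is bounded in terms of the numbers of initial rows and binary recourse variables alone.

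**Key words:** Benders' decomposition; Stochastic integer programming; Lift-and-project cuts; Reformulation-Linearization Technique (RLT); Finite convergence

## 1. Introduction

The method of Benders (1962), and its L-shaped version for stochastic programs (Van Slyke and Wets, 1969), build lower bounds on the second-stage cost from dual solutions of linear subproblems. When some second-stage variables are binary, the bounds obtained from the continuous relaxation need not be tight. One remedy is to strengthen that relaxation with cuts in both the first-stage variables $x$ and the second-stage variables $y$. Such a cut can be kept when $x$ changes, and its dependence on $x$ carries over to the Benders' cut.

Sherali and Fraticelli (2002) developed this idea with the RLT of Sherali and Adams (1990, 1994) and the lift-and-project cuts of Balas et al. (1993). Carøe and Tind (1997) had earlier applied lift-and-project cuts to stochastic programs, and Sen and Higle (2005) developed a related disjunctive decomposition. Gade et al. (2014) and Zhang and Küçükyavuz (2014) use parametric Gomory cuts for pure integer recourse. The integer L-shaped method of Laporte and Louveaux (1993) has a very short convergence proof, but it requires exact subproblem values as input. We refer to Romeijnders et al. (2025) for a survey.

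The main result of Sherali and Fraticelli, contained in their Propositions 3–5, is that the cuts are globally valid and that the algorithm finds an optimum in finitely many steps. To prove validity, they express each Benders' cut through multipliers for a complete convex hull representation. To prove that a subproblem is solved finitely, they enforce the first-stage decision with a large penalty and invoke Theorem 3.1 of Balas et al. (1993), which in turn builds on the cutting plane game of Jeroslow (1980).

Most of the difficulty lies in this last theorem; see also Conforti et al. (2014, Theorem 5.24). It is still the tool used in recent work such as Fang et al. (2025). The standard argument identifies each lifted relaxation with a convex hull, and follows the current extreme point down a chain of faces of nested relaxations. It then shows that the separation problems eventually stabilize and exhaust their basic solutions.

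Our proof replaces this material with two short statements, Propositions 2 and 3 below. The first considers the earliest inequality that a point violates. It gives the validity of the cuts and also takes the place of the chain of faces. The second uses one optimal dual solution of the separation problem. It shows both that the new cut deletes the current point and that its support has never occurred before. We need no convex hull theorem, no penalty, and no restriction to basic multipliers.

Several ingredients are not ours. The ordering of the variables, the contradiction with an extreme point, and the induction over levels come from Jeroslow (1980) and Balas et al. (1993). The rescaling in (8) below is the usual device of disjunctive programming (Balas, 1979). The step following it is an elementary instance of the hereditary property of faces studied by Cornuéjols and Patil (2026). Section 3 is the classical Benders' argument, as commonly used with parametric cuts. Showing that a support cannot recur is also a familiar way to prove the termination of active-set methods, although we have not seen it used for lift-and-project cuts. Our contribution is this use of it, and the shorter route to the theorem that results.

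Section 2 states the problem, the algorithm and the theorem. Section 3 treats the Benders' iteration, assuming that the subproblems are solved finitely. Section 4 proves that they are, and then discusses variants. Section 5 concludes.

## 2. The problem and the modified Benders' algorithm

Consider the problem

$$
\mathbf{P}:\quad \text{minimize}\ \{cx+dy:\ Ax+Dy\ge b,\ x\in X\cap\{0,1\}^n,\ y\in Y\}, \tag{1}
$$

where $X\subseteq R^n$ is a polytope and

$$
Y=\{y\in R^m:\ \Gamma y\ge\gamma,\ y_1,\dots,y_p\in\{0,1\}\}.
$$

The system $\Gamma y\ge\gamma$ includes the bounds $0\le y_j\le 1$ for $j\le p$. As in Sherali and Fraticelli (2002), we assume that $Y$ is compact, that $X\cap\{0,1\}^n$ is nonempty, and that each $x$ in this set has a feasible completion $y$. The polyhedron $\{y:\Gamma y\ge\gamma\}$ is then bounded, since any recession direction would vanish in its first $p$ coordinates and so would produce a ray in $Y$.

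Write $u=(x,y)$, let $e$ denote a vector of ones, and put

$$
S=\{(x,y):\ Ax+Dy\ge b,\ 0\le x\le e,\ y\in Y\},\qquad v(x)=cx+\min\{dy:(x,y)\in S\}.
$$

Computing $v(\bar x)$ is the *subproblem* at $\bar x$, and P amounts to minimizing $v$ over $X\cap\{0,1\}^n$. A linear inequality is *valid* if it holds on $S$, or equivalently on $Z=\operatorname{conv}S$. A valid inequality can be used in every subproblem.

### 2.1. THE CUTTING PLANE PROCEDURE

We state the procedure described in Sections 3 and 4 of Sherali and Fraticelli (2002). Fix $\bar x\in X\cap\{0,1\}^n$. The procedure maintains a list of inequalities in $u$, called *rows*, each having a *level*. The initial rows have level 0. They consist of $Ax+Dy\ge b$, $\Gamma y\ge\gamma$, $0\le x\le e$, and any finite set of valid inequalities, such as cuts saved from earlier subproblems.

*Step 1.* Write the current list as $\hat Ax+\hat Dy\ge\hat b$. Find an optimal extreme point $\bar y$ of

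$$
\text{minimize}\ \{dy:\ \hat Dy\ge\hat b-\hat A\bar x\}, \tag{2}
$$

and put $\bar u=(\bar x,\bar y)$. If $\bar y_1,\dots,\bar y_p$ are binary, stop, and return $\bar y$ together with an optimal dual solution $\psi$ of (2).

*Step 2.* Let $q\le p$ be the largest index with $0<\bar y_q<1$, and let $Mu\ge r$ consist of the rows of level less than $q$. Multiply each of these rows by $y_q$ and by $1-y_q$. Replace $y_q^2$ by $y_q$, and replace every other term $y_qu_i$ by a new variable $w_i$. If $\omega$ denotes the vector $y_qu$ after these replacements, the resulting *products* are

$$
M\omega-y_q\,r\ge0,\qquad M(u-\omega)-(1-y_q)\,r\ge0. \tag{3}
$$

Note that the $y_q$-coordinate of $\omega$ is $y_q$ itself. Abbreviate (3) as $g(u)+Fw\ge0$, where $g$ is affine.

*Step 3.* Let $\pi$ be any optimal solution of the separation problem

$$
\text{minimize}\ \{\pi g(\bar u):\ \pi F=0,\ \pi e=1,\ \pi\ge0\}. \tag{4}
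$$

Append the *cut* $\pi g(u)\ge0$ to the list with level $q$, and return to Step 1.

Problem (4) has an optimum. Its feasible region is compact, and it contains the vector that puts weight $1/2$ on each of the two products of one row.

### 2.2. THE BENDERS' ITERATION

Start with any $\bar x\in X\cap\{0,1\}^n$ and $\bar z=-\infty$. Run the procedure above at $\bar x$, and stop if $\bar z\ge v(\bar x)$. Otherwise, use the final list and its dual solution to form the *Benders' cut*

$$
z\ge cx+\psi(\hat b-\hat Ax). \tag{5}
$$

Obtain a new pair $(\bar z,\bar x)$ by minimizing $z$ subject to $x\in X\cap\{0,1\}^n$ and all Benders' cuts generated so far, and repeat.

**THEOREM.** *Let P satisfy the assumptions stated after (1).*

*(a) For every $\bar x\in X\cap\{0,1\}^n$ and every finite initial set of valid inequalities, the cutting plane procedure stops after finitely many cuts with an optimal solution of the subproblem. Each cut is valid, and is violated by the point at which it was generated.*

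*(b) Each Benders' cut (5) is satisfied by $z=cx+dy$ for every $(x,y)\in Z$. Its right-hand side equals $v(\bar x)$ at $x=\bar x$.*

*(c) The algorithm stops with an optimal solution of P after at most $|X\cap\{0,1\}^n|$ Benders' cuts.*

Parts (a), (b) and (c) correspond to Propositions 5, 3 and 4, respectively, of Sherali and Fraticelli (2002).

We use only the following facts from linear programming. A linear function attains its minimum over a nonempty polytope at an extreme point. If a linear program has an optimum, then its dual has an optimum of the same value, and every optimal pair satisfies complementary slackness.

## 3. Validity of the Benders' cuts and convergence of the master iteration

**PROPOSITION 1.** *Part (a) of the theorem implies parts (b) and (c).*

*Proof.* We have $\psi\ge0$ and $\psi\hat D=d$, and all rows are valid. Hence

$$
dy=\psi\hat Dy\ge\psi(\hat b-\hat Ax)\qquad\text{for all }(x,y)\in Z. \tag{6}
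$$

By duality in (2), the right-hand side of (5) at $\bar x$ is $c\bar x+d\bar y=v(\bar x)$. This proves (b).

By (6), the master value $\bar z$ never exceeds the optimal value of P. Thus $(\bar x,\bar y)$ is optimal when $\bar z\ge v(\bar x)$. If the master problem returns a point $\bar x$ visited earlier, the Benders' cut generated on that visit gives $\bar z\ge v(\bar x)$, and the algorithm stops. Each point therefore contributes at most one Benders' cut. □

REMARK 1. Sherali and Fraticelli express validity in terms of a description $G^*x+H^*y+F^*w^*\ge f^*$ whose projection is $Z$. That form also follows from (6). Since $Z$ is nonempty, duality gives $\pi^*\ge0$ with

$$
\pi^*G^*=\psi\hat A,\qquad \pi^*H^*=d,\qquad \pi^*F^*=0,\qquad \pi^*f^*\ge\psi\hat b.
$$

So (5) is implied by the ordinary Benders' cut $z\ge cx+\pi^*(f^*-G^*x)$ for that description.

## 4. Finite convergence of the cutting plane procedure

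**PROPOSITION 2.** *Let $1\le q\le p$. At any stage of the procedure, a point $u$ that satisfies the rows of level less than $q$, and has $y_q,\dots,y_p$ binary, satisfies all rows.*

*Proof.* Otherwise, consider the earliest row that $u$ violates. It is a cut $\pi g(u)\ge0$ of some level $k\ge q$, formed from earlier rows, all of which $u$ satisfies. Set $w_i=y_ku_i$. Since $y_k$ is binary, each linearized product now equals the true product of two nonnegative numbers. Hence $g(u)+Fw\ge0$. Multiplying by $\pi$ gives $\pi g(u)\ge0$, a contradiction. □

Taking $q=1$ shows that every cut is valid. Consequently (2) is always a relaxation of the subproblem, and its feasible region is a nonempty polytope. Step 1 can thus always be executed, and if the procedure stops, then $\bar y$ solves the subproblem.

A product is specified by a row and a factor, $y_q$ or $1-y_q$. The *support* of a cut is the set of products that have a positive multiplier in it.

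**PROPOSITION 3.** *Each cut is violated by the point $\bar u$ at which it was generated, and no two cuts in a run of the procedure have the same support.*

*Proof.* Let $\sigma=\pi g(\bar u)$ be the optimal value of (4). By duality and complementary slackness, there is a vector $\bar w$ such that

$$
g(\bar u)+F\bar w\ge\sigma e,\quad\text{with equality on the support of }\pi. \tag{7}
$$

Suppose that $\sigma\ge0$. Then $(\bar u,\bar w)$ satisfies (3). With $\bar\omega$ the corresponding value of $\omega$, this says that

$$
u^1=\frac{\bar\omega}{\bar y_q}\qquad\text{and}\qquad u^0=\frac{\bar u-\bar\omega}{1-\bar y_q} \tag{8}
$$

satisfy the rows of level less than $q$. Their $y_q$-coordinates are 1 and 0, and $\bar u=\bar y_qu^1+(1-\bar y_q)u^0$. The coordinates $x,y_{q+1},\dots,y_p$ are binary at $\bar u$ and lie in $[0,1]$ at $u^0$ and $u^1$, so the three points agree in these coordinates. By Proposition 2, $u^0$ and $u^1$ satisfy all rows. Thus $\bar y$ lies strictly between two distinct feasible points of (2), although it is an extreme point. Hence $\sigma<0$, which is the first assertion.

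Now suppose that an earlier cut has the same support, and let $\pi'$ be its multipliers, extended by zeros. Multiply (7) by $\pi'$. Only equalities receive positive weight, and $\pi'F=0$ and $\pi'e=1$, so $\pi'g(\bar u)=\sigma<0$. But $\bar u$ satisfies the earlier cut, which is a row of (2). This is a contradiction. □

*Proof of the theorem.* Let $N_q$ be the number of rows of level at most $q$ that ever enter the list, so that $N_0$ is finite. The support of a cut of level $q$ is a subset of a fixed set of $2N_{q-1}$ products. By Proposition 3 and induction on $q$,

$$
N_q\le N_{q-1}+4^{N_{q-1}}<\infty\qquad\text{for }q=1,\dots,p. \tag{9}
$$

The procedure therefore stops after $N_p-N_0$ cuts. The other assertions of (a) were proved above, and Proposition 1 gives (b) and (c). □

EXAMPLE 1. Consider the instance used by Sherali and Fraticelli: minimize $-x-2y$ subject to $4x+3y\le6$, with $x$ and $y$ binary. At $\bar x=1$, Step 1 gives $\bar y=2/3$.

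Put weight $1/5$ on the product $3y-4w\ge0$ and weight $4/5$ on the product $1-x-y+w\ge0$. This gives the cut $(4-4x-y)/5\ge0$, with $\sigma=-2/15$. At $\bar u$ and $\bar w=8/15$, these two products equal $-2/15$ and all the others are nonnegative, which is (7). Any later optimal multiplier vector with this support would force the later point to violate the same cut, so the support cannot recur. Solving (2) again gives $\bar y=0$ and the Benders' cut $z\ge7x-8$.

### 4.1. VARIANTS OF THE ALGORITHM

The same proof covers the following variants, which Sherali and Fraticelli also discuss.

REMARK 2 (Dual-angular structure). Suppose that the second stage separates into blocks $y^s$, one for each scenario. Run the procedure on $(x,y^s)$ for each $s$, starting from any finite set of inequalities valid for that block. Adding the inequalities (6) over the blocks gives a Benders' cut that is valid and is tight at $\bar x$. The proof of (c) uses only these two properties.

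REMARK 3 (Batches of variables). Partition $\{1,\dots,p\}$ into ordered batches $J_1,\dots,J_\ell$. In Step 2, let $J_q$ be the last batch containing a fractional variable. Multiply the rows of level less than $q$ by all the factors

$$
f_a=\prod_{j\in J_q}y_j^{a_j}(1-y_j)^{1-a_j},\qquad a\in\{0,1\}^{J_q},
$$

reduce by $y_j^2=y_j$ for $j\in J_q$, and linearize. Equal weights on the products of one row are again feasible in (4). Proposition 2 holds for batches with the same proof, each new variable being set to the monomial it replaces.

Let $\lambda_a$ and $\omega_a$ be the linearizations of $f_a$ and $f_au$. The products are $M\omega_a\ge\lambda_ar$, and we have the identities

$$
\sum_a\lambda_a=1,\qquad\sum_a\omega_a=u,\qquad \text{$y_j$-coordinate of }\omega_a=a_j\lambda_a\quad(j\in J_q).
$$

At a solution of this system, the products of $0\le y_j\le1$ give $\lambda_a\ge0$. If $\lambda_a=0$, then $\omega_a=0$, because $\{u:Mu\ge r\}$ is nonempty and bounded. So if $\sigma\ge0$, then $\bar u$ is a convex combination of the points $\omega_a/\lambda_a$ with $\lambda_a>0$. These points satisfy $Mu\ge r$ and are binary on $J_q$, so they differ from $\bar u$. They take the place of (8), and the rest of the proof of Proposition 3 is unchanged. In the count (9), there are now $2^{|J_q|}N_{q-1}$ products.

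REMARK 4 (Interrupted subproblems). Inequality (6) holds for a dual solution at any visit to Step 1, so an unfinished subproblem also gives a valid Benders' cut. Apply the stopping test only after completed subproblems. At most $|X\cap\{0,1\}^n|+1$ subproblems can then be completed, since a second completion at the same $\bar x$ stops the algorithm. Hence any rule that always completes another subproblem within finitely many iterations is finitely convergent.

Moreover, the proofs of Propositions 2 and 3 do not require $\bar x$ to stay the same from one cut to the next. If the whole list is carried between subproblems with its levels, then (9) bounds the number of cuts in the entire algorithm. One may then return to the master problem after every cut, in the manner of Gade et al. (2014). Each such iteration either adds a cut or completes a subproblem, and both events occur only finitely often.

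REMARK 5 (Infeasible subproblems). Keep $\{y:\Gamma y\ge\gamma\}$ bounded, but allow some $\bar x$ to have no feasible completion. The procedure still stops by (9), possibly because (2) is infeasible. In that case Farkas' lemma gives $\psi\ge0$ with $\psi\hat D=0$ and $\psi(\hat b-\hat A\bar x)>0$. The valid inequality $\psi(\hat b-\hat Ax)\le0$ removes $\bar x$ from the master problem. The algorithm then ends finitely, either with an optimum or with an infeasible master problem, in which case P is infeasible.

## 5. Summary and conclusions

We have proved the finite convergence theorem of Sherali and Fraticelli (2002), for binary first-stage variables and bounded mixed 0–1 subproblems, directly from linear programming duality. An earliest-violated-row argument gives validity, one dual solution of the separation problem shows that each cut has a new support, and a count of supports gives termination. Taking $n=0$ gives a self-contained proof that the lift-and-project procedure of Balas et al. (1993), with the normalization in (4), solves feasible, bounded mixed 0–1 programs finitely, even when its multipliers are not basic.

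The bound (9) is a tower of exponentials and says nothing about practical performance. The proof uses the rule that a cut of level $q$ is built from rows of lower level, and that cuts are retained while a subproblem is being solved. We make no claim for implementations that drop either rule, which the original convergence theorem does not cover either.

## References

Balas, E. (1979), Disjunctive Programming. *Annals of Discrete Mathematics* **5**, 3–51.

Balas, E., S. Ceria and G. Cornuéjols (1993), A Lift-and-Project Cutting Plane Algorithm for Mixed 0–1 Programs. *Mathematical Programming* **58**, 295–324.

Benders, J.F. (1962), Partitioning Procedures for Solving Mixed-Variables Programming Problems. *Numerische Mathematik* **4**, 238–252.

Carøe, C.C. and J. Tind (1997), A Cutting-Plane Approach to Mixed 0–1 Stochastic Integer Programs. *European Journal of Operational Research* **101**, 306–316.

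Conforti, M., G. Cornuéjols and G. Zambelli (2014), *Integer Programming*. Cham: Springer.

Cornuéjols, G. and V. Patil (2026), A Hereditary Property of Cutting Plane Procedures. arXiv:2609.02038.

Fang, K., I. Sin and G. Byeon (2025), Disjunctive Benders Decomposition. arXiv:2506.03561.

Gade, D., S. Küçükyavuz and S. Sen (2014), Decomposition Algorithms with Parametric Gomory Cuts for Two-Stage Stochastic Integer Programs. *Mathematical Programming* **144**, 39–64.

Jeroslow, R. (1980), A Cutting Plane Game for Facial Disjunctive Programs. *SIAM Journal on Control and Optimization* **18**, 264–280.

Laporte, G. and F.V. Louveaux (1993), The Integer L-Shaped Method for Stochastic Integer Programs with Complete Recourse. *Operations Research Letters* **13**, 133–142.

Romeijnders, W., Y. Zhang and S. Sen (2025), Stochastic Mixed-Integer Programming: A Survey. Preprint, Optimization Online.

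Sen, S. and J.L. Higle (2005), The $C^3$ Theorem and a $D^2$ Algorithm for Large Scale Stochastic Mixed-Integer Programming: Set Convexification. *Mathematical Programming* **104**, 1–20.

Sherali, H.D. and W.P. Adams (1990), A Hierarchy of Relaxations Between the Continuous and Convex Hull Representations for Zero-One Programming Problems. *SIAM Journal on Discrete Mathematics* **3**, 411–430.

Sherali, H.D. and W.P. Adams (1994), A Hierarchy of Relaxations and Convex Hull Characterizations for Mixed-Integer Zero-One Programming Problems. *Discrete Applied Mathematics* **52**, 83–106.

Sherali, H.D. and B.M.P. Fraticelli (2002), A Modification of Benders' Decomposition Algorithm for Discrete Subproblems: An Approach for Stochastic Programs with Integer Recourse. *Journal of Global Optimization* **22**, 319–342.

Van Slyke, R.M. and R. Wets (1969), L-Shaped Linear Programs with Applications to Optimal Control and Stochastic Programming. *SIAM Journal on Applied Mathematics* **17**, 638–663.

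Zhang, M. and S. Küçükyavuz (2014), Finitely Convergent Decomposition Algorithms for Two-Stage Stochastic Pure Integer Programs. *SIAM Journal on Optimization* **24**, 1933–1951.
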